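\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Box-constrained optimal control of high-contrast elliptic interface equations is as hard as linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives conditional lower bounds on the cost of solving distributed optimal control problems governed by elliptic interface equations in two dimensions. We construct a periodic medium of nearly touching polygonal inclusions in which, for high contrast and small control cost, the optimal control approximately solves an arbitrary bounded linear program. The program enters only through the control bounds or, for the discrete problem with constant bounds, through the source and the desired state. On shape-regular graded meshes, a dense $n\times n$ program needs $n^2$ elements up to logarithmic factors. Hence a nearly linear-time solver that is robust in the interface, the contrast and the control cost would solve dense linear programs in nearly quadratic time. Such a solver for a single active set step would do the same for dense linear systems. On uniform meshes, with contrast at most $h^{-\gamma}$ and with control cost and tolerance at least $h^{\gamma}$ for any fixed $\gamma>0$, no iteration built from linear solves and pointwise operations always succeeds in polylogarithmically many steps, unless $\mathrm{PSPACE}=\mathrm{EXP}$.
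\end{abstract}

\section{Introduction}

Steering the temperature or the electric potential of a composite is an optimal control problem whose state equation has a discontinuous coefficient. We study the model problem
\begin{equation}\label{obj}
\min\ J(y,u):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx
\end{equation}
over $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$, where
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
-\nabla\cdot(\alpha\nabla y)=f+u & \text{in }\Omega_1\cup\Omega_2,\\
y=0 & \text{on }\partial\Omega,\\
{[y]}=0,\quad [\alpha\nabla_n y]=0 & \text{on }\Gamma,
\end{array}\right.
\end{equation}
and
\begin{equation}\label{box}
u_0\le u\le u_1\quad\text{a.e. in }\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a square, divided by the interface $\Gamma$ into a matrix $\Omega_1$ and a union of inclusions $\Omega_2$, and $[\cdot]$ is the jump across $\Gamma$. The coefficient is $\alpha=1$ in $\Omega_1$ and $\alpha=\rho\ge1$ in $\Omega_2$, so that $\rho$ is the contrast. The control cost $\nu$ is positive, and $y_d,f,u_0,u_1\in L^2(\Omega)$ with $u_0\le u_1$.

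For the discretization of this problem, immersed finite elements were used in \cite{ZILZ}. Wang, Yang and Xie \cite{WYX} combined the Nitsche-XFEM of \cite{HH} with the variational discretization of \cite{Hinze} and derived error estimates of optimal order. They solved the discrete problem by a fixed-point iteration whose convergence requires a large $\nu$. It is natural to ask for a solver that remains fast for all $\nu$, all $\rho$ and all interfaces.

Without the constraint \eqref{box} such solvers exist. On a shape-regular fitted mesh, the stiffness matrix is spectrally equivalent to a graph Laplacian \cite{BHV}. The state equation can therefore be solved in nearly linear time \cite{ST}, and in polylogarithmic parallel time \cite{PS}, whatever the interface and with at most polylogarithmic dependence on $\rho$. By the block preconditioner of \cite{Zul}, the same holds for the unconstrained control problem, uniformly in $\nu$. For unfitted meshes, a preconditioner that is robust in the position of the interface is given in \cite{LR}.

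With the constraint \eqref{box}, the standard tool is the primal-dual active set, or semismooth Newton, method \cite{HIK}. See \cite{HU} for its mesh independence, \cite{HV,Wac} for globalizations, \cite{DS,PST,HL} for preconditioners and multigrid methods for its linear systems, and \cite{PH} for the growth of its iteration counts. We know of no bound on the total cost that is robust in $\nu$, $\rho$ and $\Gamma$ together, and of no result explaining why such a bound should fail.

Explanations of this kind exist for some discrete problems. Two-commodity flow is as hard as linear programming \cite{Itai,DKZ}, and planar truss systems are as hard as general linear systems \cite{KZ}. It is also classical that electrical networks containing diodes and ideal transformers solve linear programs \cite{Dennis}. These constructions use vector unknowns or special devices, in a network designed for each instance. In \eqref{obj}--\eqref{box} there is only one scalar diffusion equation with two materials, and the state is observed everywhere with the same weight.

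In this paper, we shall show that this is enough to encode every bounded linear program. The main results are the following.
\begin{enumerate}
\item In a periodic medium with $O(n^2)$ inclusions, the optimal control yields an $\varepsilon$-solution of any feasible system $A\xi=b$, $\xi\ge0$, with $A\in\{0,1\}^{n\times n}$ and $b\in[0,1]^n$. The medium does not depend on $A$ or $b$. The contrast, $1/\nu$ and the inverse distance between the inclusions are polynomial in $n/\varepsilon$. This holds for the continuous problem and for its discretization on two families of meshes (Theorem \ref{th:univ}). In the discrete case the bounds can be taken to be $-1\le u\le1$ (Theorem \ref{th:const}).
\item On shape-regular graded meshes with $N$ elements, a solver of cost $N^\theta$ would solve dense linear programs at cost $n^{2\theta}$, both up to powers of the word length. The same relation holds between one active set step and dense linear systems (Theorem \ref{th:seq}).
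\item On uniform meshes, with $\rho\le h^{-\gamma}$ and with $\nu$ and the tolerance at least $h^\gamma$, the discrete problem cannot be solved in polylogarithmic work space unless $\mathrm{PSPACE}=\mathrm{EXP}$ (Theorem \ref{th:par}). This rules out robust polylogarithmic iteration counts for Newton-type and interior point methods, even with exact linear solves (Corollary \ref{cor:it}).
\end{enumerate}
The second and third results are conditional, worst-case statements. The number of inclusions grows with the instance, so they do not exclude solvers whose constants depend on a fixed interface.

The mechanism is simple. A tiny inclusion sits between the tips of four large ones, and a source placed in it flows to them in four equal parts. A nonzero net inflow lifts the state on a large inclusion, which is expensive, while the state near a tiny inclusion costs almost nothing. The cost functional thus enforces one linear equation for each large inclusion. The control bounds switch these equations on and off. Replacing a high-contrast medium by a network is a classical idea, see \cite{BKN}; we prove the estimates we need directly.

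Section 2 fixes the notation and recalls the optimality conditions. Section 3 describes the medium and analyzes its state equation. Section 4 constructs the control bounds and estimates the residual of the encoded program. Section 5 derives the complexity results, and Section 6 concludes.

\section{Notation and optimality conditions}

We denote by $(\cdot,\cdot)_\Lambda$ and $\|\cdot\|_\Lambda$ the inner product and norm of $L^2(\Lambda)$, and omit $\Lambda$ when $\Lambda=\Omega$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. We write $\bar a\lesssim\bar b$ if $\bar a\le C\bar b$ with an absolute constant $C$. Set
$$a(y,v):=(\alpha\nabla y,\nabla v),\qquad U_{ad}:=\{u\in L^2(\Omega):u_0\le u\le u_1\}.$$

Let $V$ be either $H_0^1(\Omega)$ or the space $V_h\subset H_0^1(\Omega)$ of continuous piecewise linear functions on a triangulation in which $\Gamma$ is a union of edges. For $r\in L^2(\Omega)$ define $Sr\in V$ by
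\begin{equation}\label{S}
a(Sr,v)=(r,v),\quad\forall v\in V .
\end{equation}
We treat the continuous and the discrete problem together, in the form
\begin{equation}\label{red}
\min_{u\in U_{ad}}\ \frac12\|S(u+f)-y_d\|^2+\frac\nu2\|u\|^2 .
\end{equation}
The following lemma is standard \cite{Tro,Hinze}.

\begin{lemma}
Problem \eqref{red} has a unique solution $u$. With the state $y=S(u+f)$ and the co-state $p=S(y-y_d)$, it is characterized by
\begin{equation}\label{proj}
u=\min\{u_1,\max\{u_0,-p/\nu\}\}.
\end{equation}
\end{lemma}

\begin{remark}
When $\Gamma$ is a union of edges, no element is cut and the Nitsche-XFEM has no enrichment functions. For $V=V_h$, problem \eqref{red} is then exactly the discrete problem of \cite{WYX}. A solver for that scheme which accepts every position of the interface is therefore subject to the lower bounds below.
\end{remark}

One step of the active set method fixes the control on a set $Z$ and leaves it free elsewhere. For $y_d=f=0$ this is the problem
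\begin{equation}\label{act}
\min\Big\{\frac12\|Su\|^2+\frac\nu2\|u\|^2:\ u\in L^2(\Omega),\ u=u_0\text{ on }Z\Big\}.
\end{equation}
Its solution satisfies $u=-p/\nu$ outside $Z$, where $(y,p)\in V\times V$ solves the linear system
\begin{equation}\label{newton}
a(y,v)+\nu^{-1}(p,v)_{\Omega\setminus Z}=(u_0,v)_Z,\qquad a(v,p)=(y,v),\qquad\forall v\in V.
\end{equation}

\begin{remark}\label{rem:scale}
In Sections 3 and 4 we take $\Omega=(0,\ell)^2$. The dilation onto the unit square keeps the values of $\alpha,f,u_0,u_1$ and of the optimal control, provided $\nu$ is replaced by $\ell^{-4}\nu$ and $y_d$ by $\ell^{-2}y_d$.
\end{remark}

\section{A periodic medium for the state equation}

\subsection{Interface and finite element spaces}

Let $m\ge1$ and $k\ge3$ be integers, and set $\delta:=2^{-k}$, $\ell:=2m+4$ and $\Omega:=(0,\ell)^2$. For a point $P\in\Omega$ with odd integer coordinates, define
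$$Q_j(P):=\{x:|x-P|_\infty<2^{-j}\},\qquad R_j(P):=Q_j(P)\setminus\overline{Q_{j+1}(P)} .$$
The squares $Q_0(P)$ tile $\Omega$ and are called cells. The set $\Omega_2$ consists of two kinds of inclusions (Figure \ref{fig}).
\begin{itemize}
\item For $c=(2i,2j)$ with $1\le i,j\le m+1$, take the open four-pointed star with tips $c+(\pm1,\pm1)$ and inner vertices $c+(\pm\frac12,0)$, $c+(0,\pm\frac12)$. Remove $\overline{Q_{k-1}(P)}$ at each of its tips $P$. The result is the \emph{star} $D_c$.
\item For $P=(2i+1,2j+1)$ with $1\le i,j\le m$, the \emph{island} $I_P$ is the square $Q_k(P)$. We also call it the island $(i,j)$.
\end{itemize}
We write $P\sim c$ if the center $P$ of an island is one of the points $c+(\pm1,\pm1)$. Every island has four neighboring stars. We have $|I_P|=4\delta^2$ and $1\le|D_c|\le2$. The inclusions have distance at least $\delta$ from each other and from $\partial\Omega$, and $D_c$ is star-shaped with respect to the disc of radius $1/4$ about $c$.

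\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.7]
\foreach \i in {2,4,6} \foreach \j in {2,4,6}
 \fill[gray!60,shift={(\i,\j)}] (1,1)--(0,.5)--(-1,1)--(-.5,0)--(-1,-1)--(0,-.5)--(1,-1)--(.5,0)--cycle;
\foreach \i in {1,3,5,7} \foreach \j in {1,3,5,7}
 \fill[white] (\i-.25,\j-.25) rectangle (\i+.25,\j+.25);
\foreach \i in {3,5} \foreach \j in {3,5}
 \fill (\i-.125,\j-.125) rectangle (\i+.125,\j+.125);
\draw (0,0) rectangle (8,8);
\draw[dashed] (2,2) rectangle (4,4);
\end{tikzpicture}
\caption{Stars (gray), islands (black) and one cell (dashed) for $m=2$, $k=3$.}
\label{fig}
\end{figure}

Cut the boundary of each cell into $16$ segments of length $1/2$, and join their endpoints to the center. This gives $16$ macro triangles per cell, from which we obtain two kinds of meshes.
\begin{itemize}
\item The \emph{uniform mesh} $\mathcal U_j$, $j>k$, divides each macro triangle into $4^j$ congruent triangles by lines parallel to its sides.
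\item The \emph{graded mesh} $\mathcal G$ cuts each macro triangle along $\partial Q_1(P),\dots,\partial Q_k(P)$ into one triangle and $k$ similar trapezoids. Each trapezoid is then split into four triangles that meet at the mean of its vertices. This mesh has $(m+2)^2(64k+16)$ elements.
\end{itemize}
Both are conforming triangulations with the following properties.
\begin{itemize}
\item[\bf(M1)] All angles are bounded below by an absolute constant. Every inclusion and every square $Q_j(P)$, $0\le j\le k$, is a union of elements.
\item[\bf(M2)] The mesh in a cell is invariant under the quarter turn about its center.
\item[\bf(M3)] Every element in $\Omega_1$ has a vertex that is not on $\Gamma\cup\partial\Omega$.
\end{itemize}

From now on $V$ is $H_0^1(\Omega)$ or the space $V_h$ on one of these meshes. Let $\Pi$ be the identity in the first case and the nodal interpolation operator in the second. If $\eta$ is Lipschitz with $0\le\eta\le1$ and $w$ is affine on an element $T$, then (M1) and scaling give
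\begin{equation}\label{interp}
\|\Pi(\eta w)\|_T\lesssim\|w\|_T,\qquad
\|\nabla\Pi(\eta w)\|_T\lesssim\|\nabla w\|_T+\|\nabla\eta\|_{L^\infty(T)}\|w\|_T .
\end{equation}
When $\Pi$ is the identity, the same bounds hold for all $w\in H^1$ by the product rule.

\subsection{Estimates for the state equation}

Equip $V$ with the inner product $(\nabla\cdot,\nabla\cdot)$, and define
$$V^\infty:=\{v\in V: v\text{ is constant on each inclusion}\},\qquad
V^0:=\{v\in V^\infty: v=0\text{ on all stars}\}.$$
Let $W$ be the orthogonal complement of $V^0$ in $V^\infty$. We shall often use the Friedrichs inequality $\|v\|\le\ell\|\nabla v\|$ for $v\in V$. The first lemma passes to perfectly conducting inclusions.

\begin{lemma}\label{le:limit}
Let $r\in L^2(\Omega)$, and let $y^\infty\in V^\infty$ satisfy $(\nabla y^\infty,\nabla v)=(r,v)$ for all $v\in V^\infty$. Then
$$\|Sr-y^\infty\|\lesssim\ell^2\delta^{-1}\rho^{-1/2}\|r\| .$$
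\end{lemma}

\begin{proof}
Put $y=Sr$. Taking $v=y$ in \eqref{S} gives $a(y,y)^{1/2}\le\ell\|r\|$, and hence $\|\nabla y\|_{\Omega_2}\le\ell\rho^{-1/2}\|r\|$. For $v\in V^\infty$ we have $a(y,v)=(\nabla y,\nabla v)$, so $y^\infty$ is the orthogonal projection of $y$ onto $V^\infty$.

Let $y_D$ be the mean of $y$ on an inclusion $D$. The islands are squares and the stars are uniformly star-shaped. Thus $y-y_D$ has an extension $z_D\in H^1(\mathbb R^2)$ with
$$\|\nabla z_D\|_{\mathbb R^2}+\|z_D\|_{\mathbb R^2}\lesssim\|\nabla y\|_D .$$
Multiply $z_D$ by a cutoff that equals $1$ on $D$ and vanishes at distance $\delta/2$ from $D$, and sum over $D$. We obtain $z\in H_0^1(\Omega)$ with
$$z=y-y_D\ \text{ on each }D,\qquad\|\nabla z\|\lesssim\delta^{-1}\|\nabla y\|_{\Omega_2}.$$
If $V=V_h$, replace $z$ by its Scott--Zhang interpolant \cite{SZ}, using edges in $\overline D$ for the nodes in $\overline D$ and boundary edges for the boundary nodes. Both properties are preserved. Then $y-z\in V^\infty$, and so $\|y-y^\infty\|\le\ell\|\nabla(y-y^\infty)\|\le\ell\|\nabla z\|$.
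\end{proof}

The second lemma says that the four stars around an island shield it from the rest of the domain. The proof uses Widman's hole-filling technique \cite{Wid}.

\begin{lemma}\label{le:shield}
There is an absolute constant $\kappa$, the reciprocal of a positive integer, with the following property. Let $I_P$ be an island, $Q_0=Q_0(P)$ and $\psi\in L^2(Q_0)$. Let $z\in H^1(Q_0)$, piecewise linear if $V=V_h$, vanish on the stars and equal a constant $z_P$ on $I_P$. If
$$(\nabla z,\nabla w)_{Q_0}=(\psi,w)_{Q_0}\quad\text{for all }w\in V^0\text{ that vanish outside }Q_0,$$
then $|z_P|\lesssim\delta^\kappa\big(\|\nabla z\|_{Q_0}+\|\psi\|_{Q_0}\big)$.
\end{lemma}

\begin{proof}
We omit $P$ and set $E_j:=\|\nabla z\|_{Q_j}^2$. For $0\le j\le k-2$ the stars occupy half of $R_j$. The Poincar\'e inequality therefore gives
\begin{equation}\label{poin}
\|z\|_{R_j}\lesssim2^{-j}\|\nabla z\|_{R_j},\qquad\|z\|_{Q_j}\lesssim2^{-j}E_j^{1/2}.
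\end{equation}
Let $\eta$ be a cutoff with $\eta=1$ on $Q_{j+1}$, $\eta=0$ outside $Q_j$ and $|\nabla\eta|\lesssim2^j$. By (M1), $w=\Pi(\eta z)$ is an admissible test function and equals $z$ on $Q_{j+1}$. From \eqref{interp} and \eqref{poin} we get, with an absolute constant $C$,
$$E_{j+1}=-(\nabla z,\nabla w)_{R_j}+(\psi,w)_{Q_j}
\le C(E_j-E_{j+1})+\tfrac12E_j+C4^{-j}\|\psi\|_{Q_0}^2 .$$
Hence $E_{j+1}\le\vartheta E_j+4^{-j}\|\psi\|_{Q_0}^2$ with $\vartheta=(C+\frac12)/(C+1)\in(\frac12,1)$. Iterating this inequality yields $E_{k-2}\lesssim\vartheta^k(E_0+\|\psi\|_{Q_0}^2)$. By \eqref{poin} again,
$$|z_P|\le(2\delta)^{-1}\|z\|_{Q_{k-2}}\lesssim E_{k-2}^{1/2}.$$
It remains to choose $\kappa$ with $\vartheta^{1/2}\le2^{-\kappa}$.
\end{proof}

In the rest of Sections 3 and 4 we take
\begin{equation}\label{par}
\rho\ge\delta^{-6},\qquad\nu=\delta^{2+2\kappa}.
\end{equation}
For $y_d=f=0$ the cost of a control $r$ is $\frac12\tn r^2$, where
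$$\tn r^2:=\|Sr\|^2+\nu\|r\|^2 .$$
We compare this norm with the vector $d(r)=(d_c(r))_c$ of net inflows into the stars,
\begin{equation}\label{defect}
d_c(r):=\int_{D_c}r\,dx+\frac14\sum_{P\sim c}\int_{I_P}r\,dx .
\end{equation}

\begin{theorem}\label{th:net}
Under \eqref{par}, every $r\in L^2(\Omega)$ that vanishes in $\Omega_1$ satisfies
\begin{align}
\tn r&\lesssim\ell^2\big(|d(r)|+\nu^{1/2}\|r\|\big),\label{up}\\
|d(r)|&\lesssim k\,\ell^2\,\tn r .\label{low}
\end{align}
\end{theorem}

\begin{proof}
Write $d=d(r)$ and $r_P=\int_{I_P}r\,dx$. There are $m^2$ islands, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{mass}
\delta^\kappa\sum_P|r_P|\le2m\delta^{1+\kappa}\|r\|\le\ell\nu^{1/2}\|r\| .
\end{equation}
Decompose the function of Lemma \ref{le:limit} as $y^\infty=y^0+y^W$ with $y^0\in V^0$ and $y^W\in W$. Since $\delta^{-1}\rho^{-1/2}\le\delta^2\le\nu^{1/2}$, that lemma gives
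\begin{equation}\label{e0}
\|Sr-y^\infty\|\lesssim\ell^2\nu^{1/2}\|r\| .
\end{equation}

First, we bound $y^0$. Let $z\in V^0$ solve $(\nabla z,\nabla w)=(y^0,w)$ for all $w\in V^0$. Then $\|\nabla z\|\le\ell\|y^0\|$, and Lemma \ref{le:shield} gives $|z_P|\lesssim\delta^\kappa\ell\|y^0\|$ for every island. As $\|y^0\|^2=(\nabla y^0,\nabla z)=(r,z)=\sum_Pr_Pz_P$, we obtain from \eqref{mass}
\begin{equation}\label{e1}
\|y^0\|\lesssim\ell^2\nu^{1/2}\|r\| .
\end{equation}

Second, we study $W$. For a star $D_c$ and a point $x$ in the square $c+(-1,1)^2$, let $P$ be the nearest corner of that square. Let $s_1\le s_2$ be the absolute values of the two coordinates of $x-P$, and put
$$\chi_c(x):=\min\{1,2s_1/s_2\}\cdot\min\{1,\max\{0,s_2/\delta-1\}\}.$$
Extend $\chi_c$ by zero. This Lipschitz function equals $1$ on $D_c$ and vanishes on the other inclusions. In each of the four cells concerned, it vanishes on $Q_k(P)$ and satisfies $|\nabla\chi_c|\lesssim2^j$ on $R_j(P)$. By \eqref{interp}, $\|\nabla\Pi\chi_c\|^2\lesssim k$. For any vector $t=(t_c)_c$, the projection of $\sum_ct_c\Pi\chi_c$ onto $W$ is the unique $\varphi\in W$ with the values $t_c$ on the stars. The supports of the $\Pi\chi_c$ have bounded overlap and $|D_c|\ge1$. Therefore
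\begin{equation}\label{energy}
\|\nabla\varphi\|\lesssim k^{1/2}|t|,\qquad|t|\le\|\varphi\|\le\ell\|\nabla\varphi\| .
\end{equation}

Let $\varphi_P$ be the value of $\varphi$ on $I_P$, let $\bar t_P:=\frac14\sum_{c\sim P}t_c$, and let $\mathcal R$ be the quarter turn about $P$. The function
$$z:=\frac14\sum_{i=0}^3\varphi\circ\mathcal R^i-\bar t_P\quad\text{on }Q_0(P)$$
vanishes on the stars and equals $\varphi_P-\bar t_P$ on $I_P$. By (M2), the test space in Lemma \ref{le:shield} is invariant under $\mathcal R$. Since $\varphi$ is orthogonal to $V^0$, that lemma applies with $\psi=0$ and gives $|\varphi_P-\bar t_P|\lesssim\delta^\kappa\|\nabla\varphi\|$. By \eqref{defect} and \eqref{mass},
\begin{equation}\label{pair}
|(r,\varphi)-d\cdot t|=\Big|\sum_Pr_P(\varphi_P-\bar t_P)\Big|\lesssim\ell\nu^{1/2}\|r\|\,\|\nabla\varphi\|,\quad\forall\varphi\in W .
\end{equation}

Third, take $\varphi=y^W$ in \eqref{pair}. Since $\|\nabla y^W\|^2=(r,y^W)$, the estimates \eqref{energy} give
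$$\|y^W\|\le\ell\|\nabla y^W\|\lesssim\ell^2\big(|d|+\nu^{1/2}\|r\|\big).$$
Together with \eqref{e0} and \eqref{e1}, this proves \eqref{up}.

Finally, suppose $d\ne0$ and take $\varphi\in W$ with $t=d/|d|$. The functions $y^W$ and $y^\infty$ agree on the stars, so \eqref{energy} gives $\|\nabla y^W\|\lesssim k^{1/2}\|y^\infty\|$. Hence $(r,\varphi)=(\nabla y^W,\nabla\varphi)\lesssim k\|y^\infty\|$, and \eqref{pair} yields
$$|d|\lesssim k\|y^\infty\|+k^{1/2}\ell\nu^{1/2}\|r\| .$$
Now \eqref{low} follows from \eqref{e0}.
\end{proof}

\section{Linear programs as optimal control problems}

In this section we encode the system
\begin{equation}\label{lp}
A\xi=b,\quad\xi\ge0,\qquad\text{where }A\in\{0,1\}^{n\times n},\ b\in[0,1]^n .
\end{equation}
General programs are reduced to this form in Lemma \ref{le:conv}. We take $m=8n$ and assume $\delta\le1/n$.

\subsection{Construction of the control bounds}

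For a control $u$, let $X_{t,j}$ be the mean of $(-1)^{t+j}u$ on the island $(t,j)$. We regard $t$ as time and $j$ as a row index. If $u$ vanishes on the star $D_c$ surrounded by the islands $(t,j)$, $(t,j+1)$, $(t+1,j)$ and $(t+1,j+1)$, then
\begin{equation}\label{plaq}
d_c(u)=\pm\delta^2\big[(X_{t+1,j+1}-X_{t,j+1})-(X_{t+1,j}-X_{t,j})\big].
\end{equation}
Thus $d_c(u)=0$ says that two adjacent rows receive the same increment. This suggests the following operation on vectors in $\mathbb R^{6n}$.

\paragraph{Steps.} A \emph{step} partitions the rows into blocks of consecutive rows and selects one \emph{pivot} row in each block. It subtracts the entry in the pivot row from all entries of the block. In particular, the pivot entry becomes zero, and a block of one row is erased.

\paragraph{Gates.} We group the rows into $2n$ \emph{registers} of three rows each. A register holds the number $\mu$ if its entries are $(0,\mu,0)$. For $e\in\{0,1\}$, the four steps below act on two adjacent registers. Pivots are underlined, and rows that are not listed form blocks of one row.
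\begin{equation}\label{gate}
\begin{array}{c|c|c}
\text{step}&\text{blocks}&\text{result}\\ \hline
 & &(0,\ \mu,\ 0,\ 0,\ \beta,\ 0)\\
1&\{\underline2,3\},\ \{4,\underline5\}&(0,\ 0,\ -\mu,\ -\beta,\ 0,\ 0)\\
2&\{2,\underline3,4,5\}\text{ if }e=0,\quad\{\underline3,4,5\}\text{ if }e=1&(0,\ (1-e)\mu,\ 0,\ \mu-\beta,\ \mu,\ 0)\\
3&\{2,3,\underline4\},\ \{5,\underline6\}&(0,\ \beta-e\mu,\ \beta-\mu,\ 0,\ \mu,\ 0)\\
4&\{\underline1,2\},\ \{5,\underline6\}&(0,\ \beta-e\mu,\ 0,\ 0,\ \mu,\ 0)
\end{array}
\end{equation}
They realize the \emph{gate} $(\mu,\beta)\mapsto(\beta-e\mu,\mu)$. A register that takes part in no gate keeps its value through the blocks $\{\underline1,2\}$ and $\{\underline3\}$. Two signals cross here by way of their difference, as in the planar circuits of \cite{McC}.

\paragraph{The program.} We arrange the gates as a systolic array (cf. \cite{KL}). Initially the registers hold $\xi_1,\dots,\xi_n,b_1,\dots,b_n$. There are $2n-1$ rounds of four steps each. For $1\le i,s\le n$, the gate with $e=A_{is}$ acts in round $n-s+i$ on the registers $s+i-1$ and $s+i$. The gates of one round act on disjoint pairs. The value $\xi_s$ moves forward by one register in each of the rounds $n-s+1,\dots,2n-s$. The value that started as $b_i$ moves back by one register in each of the rounds $i,\dots,n+i-1$, and $A_{is}\xi_s$ is subtracted from it when the two meet. After $8n-4$ steps the registers therefore hold
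$$(b-A\xi)_1,\ \dots,\ (b-A\xi)_n,\ \xi_1,\ \dots,\ \xi_n .$$

\paragraph{The bounds.} We define $u_0$ and $u_1$ by prescribing the range of $u$.
\begin{itemize}
\item[\bf(B1)] In $\Omega_1$ we require $u=0$.
\item[\bf(B2)] On the star in \eqref{plaq} we require $u=0$ if the rows $j$ and $j+1$ lie in one block of step $t$. On all other stars the range is $[-1,1]$.
\item[\bf(B3)] On the island $(1,j)$, the range of $(-1)^{1+j}u$ is $[0,2]$ if $j$ is the middle row of one of the first $n$ registers. These are the \emph{input islands}. The range is $\{b_i\}$ if $j$ is the middle row of register $n+i$, and $\{0\}$ for all other $j$.
\item[\bf(B4)] On the island $(t+1,j)$ we require $u=0$ if $j$ is a pivot of step $t$, or if $t=8n-4$ and $j$ is the middle row of one of the first $n$ registers. On all remaining islands the range is $[-1,1]$.
\end{itemize}
Let $Z:=\{x:u_0(x)=u_1(x)\}$. Its complement is a union of inclusions, on which $u_1-u_0=2$. We read off a vector $\xi(u)\in\mathbb R^n$ from the input islands:
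$$\xi_s(u):=X_{1,3s-1},\qquad s=1,\dots,n .$$
By (B3), $\xi(u)\ge0$ for every $u\in U_{ad}$.

\begin{lemma}\label{le:prog}
(a) If \eqref{lp} is feasible, there is $u^*\in U_{ad}$ with $d(u^*)=0$ and $\|u^*\|\lesssim n\delta$.

(b) Every $u\in L^2(\Omega)$ with $u=u_0$ on $Z$ satisfies
$$|A\xi(u)-b|_\infty\le180\,n^2\delta^{-2}|d(u)| .$$
\end{lemma}

\begin{proof}
(a) Let $\xi$ solve \eqref{lp}. If column $s$ of $A$ is nonzero, then $\xi_s\le1$; otherwise we set $\xi_s=0$. Run the program with this $\xi$. Between rounds all register values lie in $[0,1]$, so all entries in \eqref{gate} lie in $[-1,1]$. Let $X_{t,j}$ be the entry in row $j$ after $t-1$ steps, with $X_{t,j}=0$ on the unused islands. Set $u^*=(-1)^{t+j}X_{t,j}$ on the island $(t,j)$, and $u^*=0$ in $\Omega_1$ and on the stars in $Z$. For these stars $d_c(u^*)=0$ by \eqref{plaq}. On every other star, let $u^*$ be the constant for which $d_c(u^*)=0$. Its modulus is at most $4\delta^2$. Then $u^*\in U_{ad}$ and $\|u^*\|\lesssim n\delta$.

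(b) Put $\tau=\delta^{-2}|d(u)|$. By (B4), the increment of a pivot row $j$ in step $t$ is exactly $-X_{t,j}$. A block has at most four rows. By (B2) and \eqref{plaq}, the other increments in the block differ from that of the pivot by at most $3\tau$. Thus each column of $X$ results from the previous one by the prescribed step, up to an error $3\tau$ in the maximum norm.

A step is a linear map of norm at most $2$, so one round is carried out with an error of at most $3\tau(1+2+4+8)=45\tau$. At the end of each round the outer rows of all registers are pivots, and hence exactly zero. It follows that the register carrying $\xi_s(u)$ never deviates from this value by more than $90n\tau$. The final value of register $i\le n$ then differs from $(b-A\xi(u))_i$ by at most $90n^2\tau+90n\tau$. By (B4) this final value is zero.
\end{proof}

\subsection{Error estimates}

Theorem \ref{th:net} and Lemma \ref{le:prog} give the first main result.

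\begin{theorem}\label{th:univ}
Let $m=8n$, $k\ge3$ and $\delta=2^{-k}\le1/n$, and let $\rho,\nu$ satisfy \eqref{par}. Let $V$ be $H_0^1(\Omega)$ or the finite element space on $\mathcal G$ or $\mathcal U_j$. Suppose that \eqref{lp} is feasible. Then the solution $u$ of \eqref{red} with $y_d=f=0$ and the bounds {\rm(B1)--(B4)} satisfies $\xi(u)\ge0$ and
\begin{equation}\label{main}
|A\xi(u)-b|_\infty\lesssim n^7k\,2^{-\kappa k}.
\end{equation}
The solution of the active set problem \eqref{act} also satisfies \eqref{main}.
\end{theorem}

\begin{proof}
By \eqref{up} and $\ell\lesssim n$, the control of Lemma \ref{le:prog}(a) satisfies
\begin{equation}\label{comp}
\tn{u^*}\lesssim n^2\nu^{1/2}\|u^*\|\lesssim n^3\delta^{2+\kappa}.
\end{equation}
By \eqref{low} and Lemma \ref{le:prog}(b), every $u$ with $u=u_0$ on $Z$ satisfies
\begin{equation}\label{sound}
|A\xi(u)-b|_\infty\lesssim k\,n^4\delta^{-2}\tn u .
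\end{equation}
In both problems $u^*$ is admissible, so the minimizer has $\tn u\le\tn{u^*}$.
\end{proof}

Thus a residual $\varepsilon\in(0,1)$ is reached with $k=O(\log(2n/\varepsilon))$. The quantities $1/\delta$, $1/\nu$ and $\rho=\delta^{-6}$ are then polynomial in $n/\varepsilon$.

\begin{remark}
Theorem \ref{th:univ} carries over to any other discretization, fitted or not, whose linear solution operator $S_h$ satisfies $\|S_hr-Sr\|\le\nu^{1/2}\|r\|$ for all $r$, where $S$ is the exact operator. Indeed, replacing $S$ by $S_h$ then changes $\tn\cdot$ by at most an absolute factor.
\end{remark}

The bounds (B1)--(B4) vary in space and coincide on a large set. For the discrete problem we now remove both features.

\begin{theorem}\label{th:const}
Under the assumptions of Theorem \ref{th:univ}, let $V=V_h$ and $f:=u_0+1$, with $u_0$ from {\rm(B1)--(B4)}. Let $y_d$ be the elementwise affine function defined in \eqref{yd} below. Then the solution $u_h$ of
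\begin{equation}\label{cb}
\min_{-1\le v\le1}\ \frac12\|S(v+f)-y_d\|^2+\frac\nu2\|v\|^2
\end{equation}
satisfies $\xi(u_h+f)\ge0$ and $|A\xi(u_h+f)-b|_\infty\lesssim n^7k\,2^{-\kappa k}$.
\end{theorem}

\begin{proof}
Let $q\in V_h$ vanish at the nodes on $\partial\Omega$ and in the closures of the inclusions outside $Z$, and equal $1$ at all other nodes. Put $M:=\delta^{-20}$. On each element $T$ define the affine function $y_d$ by
\begin{equation}\label{yd}
(y_d,v)_T=-M(\alpha\nabla q,\nabla v)_T\quad\text{for all affine }v .
\end{equation}
Summing over the elements gives $-(y_d,Sr)=Ma(q,Sr)=M(q,r)$ for all $r\in L^2(\Omega)$.

Substitute $u=v+f$ in \eqref{cb}, so that the constraint becomes $u_0\le u\le u_0+2$. Let $w$ equal $u-u_0$ on $Z$ and $0$ elsewhere. Then $0\le w\le2$, $u-w\in U_{ad}$ and $\xi(u-w)=\xi(u)$. Since $q$ vanishes outside $Z$, the cost in \eqref{cb} equals, up to an additive constant,
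$$\frac12\tn u^2+M(q,w)-\nu(f,w)-\nu(f,u)_{\Omega\setminus Z}.$$
Outside $Z$, the function $f$ is $\pm1$ on the input islands and zero elsewhere. Hence $|(f,u)_{\Omega\setminus Z}|\le8n\delta^2$. Also $|f|\le2$ everywhere.

Now let $u=u_h+f$, and compare it with $u^*$, for which $w=0$. By \eqref{comp},
\begin{equation}\label{pen}
\tn u^2+M(q,w)\lesssim n^6\delta^{4+2\kappa}+\nu n\|w\| .
\end{equation}
In particular $M(q,w)\lesssim n^6$. By (M3), on each element $T\subset Z$ the function $q$ is bounded below by a barycentric coordinate. Therefore $|\{x\in T:q(x)<s\}|\le2s|T|$ for $s>0$. Taking $s=M^{-1/2}$, we find
$$\|w\|^2\le2\int_Zw\,dx\le2s^{-1}(q,w)+8s\ell^2\lesssim n^6\delta^{10}.$$
Then \eqref{pen} gives $\tn u\lesssim n^3\delta^{2+\kappa}$. Moreover $\tn w\lesssim\ell^2\|w\|\lesssim n^5\delta^5\le n^3\delta^{2+\kappa}$, because $\delta\le1/n$. It remains to apply \eqref{sound} to $u-w$.
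\end{proof}

\section{Complexity results}

We transfer the medium and the meshes to the unit square by Remark \ref{rem:scale}. An \emph{instance} consists of one of the meshes of Section 3, with $N$ elements and mesh size $h$, the numbers $\rho$ and $\nu$, a tolerance $\sigma$, and data of one of three types.
\begin{itemize}
\item[(I)] Problem \eqref{red} with $y_d=f=0$ and elementwise constant bounds.
\item[(II)] Problem \eqref{red} with $u_0=-1$, $u_1=1$ and elementwise affine $y_d$ and $f$.
\item[(III)] Problem \eqref{act}, where $Z$ is a union of elements and $u_0$ is elementwise constant.
\end{itemize}
All numbers are quotients of integers with at most $B$ bits. A \emph{solver} returns an elementwise constant function whose $L^2$ distance from the elementwise mean of the discrete optimal control is at most $\sigma$. This is a weak requirement. By \eqref{proj}, it can be met by local computations from any approximation in $V_h$ of the discrete co-state with $L^2$ error $\nu\sigma$.

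Let $C\in\mathbb Z^{n\times n}$ and $e\in\mathbb Z^n$ have entries of modulus less than $2^L$, and suppose that $C\zeta=e$ has a solution in $[0,1]^n$. We consider two problems:
\begin{align*}
\mathrm{LP}(n,L):&\quad\text{find }\zeta\in[0,1]^n\text{ with }|C\zeta-e|_\infty\le2^{-L};\\
\mathrm{LS}(n,L):&\quad\text{find }\zeta\in\mathbb R^n\text{ with }|C\zeta-e|_\infty\le2^{-L}.
\end{align*}
Linear programs with bounded variables reduce to the first problem by scaling, slack variables, padding with zeros and bisection on the objective. Linear systems with a bounded solution reduce to the second by a shift and a scaling.

\begin{lemma}\label{le:conv}
From $(C,e)$ one can write down a feasible system \eqref{lp} of size $n'=3nL$, with numbers of $O(L+\log n)$ bits, that has the following property. Any $\xi\in\mathbb R^{n'}$ with
$$|A\xi-b|_\infty\le\varepsilon:=8^{-L}/(6n^2)$$
yields a solution of $\mathrm{LS}(n,L)$. If $\xi\ge0$, it also yields a solution of $\mathrm{LP}(n,L)$.
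\end{lemma}

\begin{proof}
Let $\lambda=2^{-L}/n$. For $1\le s\le n$ and $0\le t<L$, introduce unknowns $x_{st},x'_{st},\bar x_{st}$ and the equations
$$x_{st}+\bar x_{st}=\lambda2^t,\qquad x'_{st}+\bar x_{st}=\lambda2^t,\qquad
x_{s,t-1}+x'_{s,t-1}+\bar x_{st}=\lambda2^t\quad(t\ge1).$$
For row $i$ of $C$, sum over all $s$ and all positions $t$ of the nonzero binary digits of $|C_{is}|$. The summand is $x_{st}$ if $C_{is}>0$ and $\bar x_{st}$ if $C_{is}<0$. Require the sum to equal $\lambda(e_i+\sum_s\max\{0,-C_{is}\})$.

This gives $3nL$ equations with coefficients in $\{0,1\}$. If $C\zeta=e$ with $\zeta\in[0,1]^n$, they are solved by $x_{st}=x'_{st}=\lambda2^t\zeta_s$ and $\bar x_{st}=\lambda2^t(1-\zeta_s)$. This also shows that the right-hand sides lie in $[0,1]$.

Conversely, let all residuals be at most $\varepsilon$, and put $\zeta_s=x_{s0}/\lambda$. Then $|x_{st}-2x_{s,t-1}|\le4\varepsilon$. Hence $x_{st}$ and $\bar x_{st}$ differ from $\lambda2^t\zeta_s$ and $\lambda2^t(1-\zeta_s)$ by at most $4\cdot2^t\varepsilon$. It follows that $|C\zeta-e|_\infty\le5n^24^L\varepsilon$. If the unknowns are nonnegative, then $0\le\zeta_s\le1+\varepsilon/\lambda$, and truncation at $1$ adds at most $n^24^L\varepsilon$ to the residual.
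\end{proof}

\subsection{Graded meshes}

\begin{theorem}\label{th:seq}
Let $\theta\ge1$. Suppose that the instances of type {\rm(I)}, or those of type {\rm(II)}, on the graded meshes $\mathcal G$ have a solver that uses $N^\theta B^{O(1)}$ operations. Then $\mathrm{LP}(n,L)$ can be solved with
$$n^{2\theta}(L+\log n)^{O(1)}$$
operations. If the instances of type {\rm(III)} have such a solver, the same bound holds for $\mathrm{LS}(n,L)$.
\end{theorem}

\begin{proof}
Form the system of Lemma \ref{le:conv}. Apply Theorem \ref{th:univ} or \ref{th:const} to it with $\rho=\delta^{-6}$. Choose a multiple $k=O(L+\log n)$ of $1/\kappa$ so large that $k\ge3$, $2^k\ge n'$, and the residual bound of that theorem is at most $\varepsilon/2$. The resulting instance has
$$N\lesssim(n')^2k\lesssim n^2L^2(L+\log n)$$
elements. The formulas (B1)--(B4) and \eqref{yd} are local. They give numbers with $B=O(L+\log n)$ bits and can be evaluated with $NB^{O(1)}$ operations.

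Call the solver with $\sigma=\varepsilon\delta/(n'\ell)$. On the unit square an island has area $4\delta^2/\ell^2$. The output therefore determines each component of $\xi(u)$, or of $\xi(u_h+f)$, up to an error $\sigma\ell/(2\delta)=\varepsilon/(2n')$. For types (I) and (II), replace negative components by zero, which does not increase the error. The vector obtained has residual at most $\varepsilon$, and Lemma \ref{le:conv} applies.
\end{proof}

\begin{remark}
The factor $B^{O(1)}$ allows any polylogarithmic dependence on $\rho$, $1/\nu$, $1/\sigma$ and the mesh grading. For $\theta=1$ the theorem would solve dense linear programs in time nearly proportional to the number of matrix entries. The fastest methods known to us, such as \cite{CLS}, rest on matrix multiplication, whose exponent we denote by $\omega$.

For type (III) there is a matching upper bound. Nested dissection \cite{LRT} with fast matrix multiplication, applied to the normal equations of \eqref{newton}, takes $N^{\omega/2+o(1)}$ arithmetic operations. A robust preconditioner that led to a smaller exponent would solve $\mathrm{LS}(n,L)$ with an exponent smaller than $\omega$.
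\end{remark}

\subsection{Uniform meshes}

On uniform meshes of polynomial size we can only encode programs to inverse polynomial accuracy. We therefore need linear programs that are hard at this accuracy. Interactive proofs provide them, a connection also used in \cite{KRR}.

Let $\mathrm{polyL}$ be the class of languages decidable in polylogarithmic work space. By padding, $\mathrm P\subseteq\mathrm{polyL}$ implies $\mathrm{PSPACE}=\mathrm{EXP}$. We state the following result on public-coin verifiers in terms of machines.

\begin{lemma}[\cite{FL}]\label{le:FL}
For every language $\mathcal L\in\mathrm P$ there is a Turing machine with the following properties. Each non-halting configuration has two successors, selected either by a controller or by a fair coin. The controller sees all past moves. On inputs of length $s$ the machine halts in polynomial time and uses $O(\log^2s)$ work space. The largest acceptance probability over all controllers is at least $2/3$ for inputs in $\mathcal L$, and at most $1/3$ for all other inputs.
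\end{lemma}

Such a machine is also given by the multilinear version of the protocol in \cite{GKR}. Its verifier stores $O(\log s)$ elements of a field of polynomial size, including the current message of the prover, who is the controller.

\begin{theorem}\label{th:par}
Fix $\gamma>0$. Consider the instances of type {\rm(I)}, or those of type {\rm(II)}, on the uniform meshes $\mathcal U_j$ with
\begin{equation}\label{mild}
\rho\le h^{-\gamma},\qquad\nu\ge h^\gamma,\qquad\sigma\ge h^\gamma,\qquad B=O(\log N).
\end{equation}
If they have a solver that uses $(\log N)^{O(1)}$ work space, then $\mathrm P\subseteq\mathrm{polyL}$, and hence $\mathrm{PSPACE}=\mathrm{EXP}$.
\end{theorem}

\begin{proof}
Let $\mathcal L\in\mathrm P$ and fix an input of length $s$. Add a clock to the machine of Lemma \ref{le:FL}. It then has $2^{O(\log^2s)}$ configurations $c$, and their transition graph is acyclic. A configuration has two actions if the controller moves, one action if the coin moves, and one action without successors if it is halting. Let $\pi(c\,|\,c',i)\in\{0,\frac12,1\}$ be the probability that action $i$ leads from $c'$ to $c$. Let $c_0$ be the initial configuration.

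Following the usual linear program for Markov decision processes \cite{Manne}, consider unknowns $\zeta_{c,i},\zeta_*\in[0,1]$ and the equations
\begin{align}
\sum_i\zeta_{c,i}-\sum_{c',i}\pi(c\,|\,c',i)\,\zeta_{c',i}&=\begin{cases}1,&c=c_0,\\0,&c\ne c_0,\end{cases}\label{flow}\\
\sum_{c\text{ accepting}}\zeta_{c,1}-\zeta_*&=\frac12 .\label{acc}
\end{align}
If the input is in $\mathcal L$, this system is feasible: let $\zeta_{c,i}$ be the probability that, under an optimal controller, the machine reaches $c$ and takes action $i$.

Suppose the input is not in $\mathcal L$. Let $v(c)\in[0,1]$ be the largest acceptance probability starting from $c$. For every action, $v(c')-\sum_c\pi(c\,|\,c',i)v(c)$ is nonnegative, and it equals $1$ if $c'$ is accepting. Take any $\zeta\ge0$, with residuals $r_c$ in \eqref{flow} and $r_*$ in \eqref{acc}. Multiplying \eqref{flow} by $v(c)$ and summing over $c$, we get
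$$\frac12-|r_*|\le\sum_{c\text{ accepting}}\zeta_{c,1}\le v(c_0)+\sum_c|r_c|\le\frac13+\sum_c|r_c| .$$
Thus the absolute values of the residuals add up to at least $1/6$.

Multiply the equations by $2$ and pad them with zeros to a square integer system $C\zeta=e$ of size $n=2^{O(\log^2s)}$. Choose $L=O(\log n)$ with $2^L>3n$. If the input is in $\mathcal L$, this system has a solution in $[0,1]^n$. Otherwise no $\zeta\in[0,1]^n$ satisfies $|C\zeta-e|_\infty\le2^{-L}$.

Now proceed as in the proof of Theorem \ref{th:seq}, rejecting at once if the vector $b$ of Lemma \ref{le:conv} has an entry outside $[0,1]$. Here $k=O(\log n)$, and $\rho$, $1/\nu$ and $1/\sigma$ are bounded by powers of $n$. Use the mesh $\mathcal U_j$ instead of $\mathcal G$, with $j=O(\log n)$ so large that \eqref{mild} holds. Then $N=n^{O(1)}$. From the output of the solver compute $\zeta\in[0,1]^n$, and accept if and only if $|C\zeta-e|_\infty\le2^{-L}$. By Theorem \ref{th:univ} or \ref{th:const} and Lemma \ref{le:conv}, this decides $\mathcal L$.

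Building the instance and evaluating the output need only index arithmetic, sums and local rational formulas. These take $(\log n)^{O(1)}=(\log s)^{O(1)}$ work space, as does the solver. The three stages are composed within the same space bound by recomputing each intermediate bit when it is needed.
\end{proof}

\begin{corollary}\label{cor:it}
Assume $\mathrm{PSPACE}\ne\mathrm{EXP}$ and fix $\gamma>0$. Consider an iterative method whose iterates are stored with $N^{O(1)}$ bits. Suppose that its initialization, its iteration step, its stopping test and its output are each computable in $(\log N)^{O(1)}$ work space. Then the method cannot solve all instances of type {\rm(I)}, nor all instances of type {\rm(II)}, on the meshes $\mathcal U_j$ under \eqref{mild} within $(\log N)^{O(1)}$ iterations.
\end{corollary}

\begin{proof}
By recomputation, $K$ iterations can be carried out in $K(\log N)^{O(1)}$ work space. Theorem \ref{th:par} then applies.
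\end{proof}

\begin{remark}
A rational linear system of polynomial size can be solved exactly in polylogarithmic work space \cite{BCP}. The same holds for the projection \eqref{proj}, for element integrals, and for a line search over polynomially many trial steps. The corollary therefore covers finite precision versions of the fixed-point iteration of \cite{WYX} and of projected gradient, splitting, semismooth Newton and interior point methods, with or without continuation in $\nu$. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, none of them has an iteration count bounded by a power of $\log(N\rho/(\nu\sigma))$ on all these instances. Methods with long sequential nonlinear sweeps, such as lexicographic projected Gauss--Seidel, are not covered by the corollary.
\end{remark}

\section{Conclusion}

We have shown that box-constrained distributed control in a periodic two-material medium of high contrast encodes general bounded linear programs. On shape-regular graded meshes the encoding loses only powers of the word length. A nearly linear-time solver that is robust in the interface, the contrast and the control cost would thus solve dense linear programs in nearly quadratic time, although such solvers exist for the state equation and for the unconstrained problem. On uniform meshes, robust polylogarithmic iteration counts for Newton-type methods are impossible unless $\mathrm{PSPACE}=\mathrm{EXP}$. These results are two-dimensional. They give no lower bound for a fixed interface, for bounded contrast, or for the sequential running time on uniform meshes.

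\begin{thebibliography}{99}\small

\bibitem{BKN} L. Berlyand, A. G. Kolpakov and A. Novikov, \emph{Introduction to the Network Approximation Method for Materials Modeling}, Cambridge University Press, 2013.

\bibitem{BHV} E. G. Boman, B. Hendrickson and S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, \emph{SIAM J. Numer. Anal.} 46 (2008).

\bibitem{BCP} A. Borodin, S. Cook and N. Pippenger, Parallel computation for well-endowed rings and space-bounded probabilistic machines, \emph{Inform. and Control} 58 (1983).

\bibitem{CLS} M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, \emph{J. ACM} 68 (2021).

\bibitem{Dennis} J. B. Dennis, \emph{Mathematical Programming and Electrical Networks}, MIT Press and Wiley, 1959.

\bibitem{DKZ} M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, \emph{Proc. ICALP}, 2022.

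\bibitem{DS} A. Dr\u{a}g\u{a}nescu and J. Saraswat, Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems, arXiv:1411.6065.

\bibitem{FL} L. Fortnow and C. Lund, Interactive proof systems and alternating time-space complexity, \emph{Theoret. Comput. Sci.} 113 (1993).

\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum, Delegating computation: interactive proofs for muggles, \emph{J. ACM} 62 (2015).

\bibitem{HH} A. Hansbo and P. Hansbo, An unfitted finite element method, based on Nitsche's method, for elliptic interface problems, \emph{Comput. Methods Appl. Mech. Engrg.} 191 (2002).

\bibitem{HL} Y. He and J. Liu, Smoothing analysis of two robust multigrid methods for elliptic optimal control problems, arXiv:2203.13066.

\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, \emph{SIAM J. Optim.} 13 (2002).

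\bibitem{HU} M. Hinterm\"uller and M. Ulbrich, A mesh-independence result for semismooth Newton methods, \emph{Math. Program.} 101 (2004).

\bibitem{Hinze} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005).

\bibitem{HV} M. Hinze and M. Vierling, The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization, \emph{Optim. Methods Softw.} 27 (2012).

\bibitem{Itai} A. Itai, Two-commodity flow, \emph{J. ACM} 25 (1978).

\bibitem{KRR} Y. T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, \emph{Proc. ITCS}, 2016.

\bibitem{KL} H. T. Kung and C. E. Leiserson, Systolic arrays (for VLSI), in \emph{Sparse Matrix Proceedings 1978}, SIAM, 1979.

\bibitem{KZ} R. Kyng and P. Zhang, Hardness results for structured linear systems, \emph{Proc. FOCS}, 2017.

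\bibitem{LR} C. Lehrenfeld and A. Reusken, Optimal preconditioners for Nitsche-XFEM discretizations of interface problems, \emph{Numer. Math.} 135 (2017).

\bibitem{LRT} R. J. Lipton, D. J. Rose and R. E. Tarjan, Generalized nested dissection, \emph{SIAM J. Numer. Anal.} 16 (1979).

\bibitem{Manne} A. S. Manne, Linear programming and sequential decisions, \emph{Management Sci.} 6 (1960).

\bibitem{McC} W. F. McColl, Planar crossovers, \emph{IEEE Trans. Comput.} 30 (1981).

\bibitem{PH} I. P. A. Papadopoulos and M. Hinterm\"uller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.

\bibitem{PS} R. Peng and D. A. Spielman, An efficient parallel solver for SDD linear systems, \emph{Proc. STOC}, 2014.

\bibitem{PST} M. Porcelli, V. Simoncini and M. Tani, Preconditioning of active-set Newton methods for PDE-constrained optimal control problems, \emph{SIAM J. Sci. Comput.} 37 (2015).

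\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990).

\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014).

\bibitem{Tro} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.

\bibitem{Wac} D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612.

\bibitem{WYX} T. Wang, C. Yang and X. Xie, A Nitsche-eXtended finite element method for distributed optimal control problems of elliptic interface equations, arXiv:1810.02271.

\bibitem{Wid} K.-O. Widman, H\"older continuity of solutions of elliptic systems, \emph{Manuscripta Math.} 5 (1971).

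\bibitem{ZILZ} Q. Zhang, K. Ito, Z. Li and Z. Zhang, Immersed finite elements for optimal control problems of elliptic PDEs with interfaces, \emph{J. Comput. Phys.} 298 (2015).

\bibitem{Zul} W. Zulehner, Nonstandard norms and robust estimates for saddle point problems, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011).

\end{thebibliography}

\end{document}
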